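# Sign Consistency of the Generalized Moments LASSO: A Short Proof under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of high dimensional sign consistency for the generalized moments LASSO of Cai, Bhattacharjee, Calantone and Maiti. One least squares identity reduces the effect of the estimated spatial parameter to a single vector of stochastically bounded length. The original statement needs correction: we give a model that meets its assumptions and in which no penalty recovers the signs. We keep those assumptions, including finite fourth moments and the irrepresentable condition, and take a penalty of larger order than $n^{1/2}p^{1/4}$. The signs are then recovered when the relative shrinkage of the nonzero coefficients stays below one by a fixed margin, and are lost when it stays above one by a fixed margin.

## 1 Introduction

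This paper concerns variable selection in a regression with spatially autoregressive errors and a growing number of regressors. Cai et al. (2019), henceforth CBCM, estimate the spatial parameter $\rho$ by generalized moments, filter the data with the estimate $\hat\rho$, and apply the LASSO. Their main selection result, Theorem 4, asserts that this GMLASSO estimator finds the sign of every coefficient with probability tending to one.

The difficulty is that $\hat\rho$ depends on the errors and also enters the inverse of a Gram matrix of growing dimension. We avoid expanding that inverse. When the data are multiplied by a matrix $T$, we multiply the least squares residual by $(T')^{-1}$, which preserves its inner product with every regressor. The whole effect of estimating $\rho$ then lies in one vector of length $O_p(1)$, whatever the number of regressors. The rest of the proof uses only moment bounds and the expansion of a square.

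Theorem 4 of CBCM cannot be proved exactly as stated, because it is false. Its conditions allow the penalty to be too small to remove the noise, and they allow the shrinkage to exceed the signal. Our Theorem 1 keeps their assumptions on the model and the design and corrects these two points. Examples show that neither correction can be omitted.

Section 2 reviews related work, and Section 3 sets out the estimator. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Literature

For IID errors, Zhao and Yu (2006) prove sign consistency under the irrepresentable condition. They check the optimality conditions at an explicit candidate and bound the noise by its moments; see also Fuchs (2004) and Wainwright (2009). We borrow both devices. The estimator of $\rho$ is due to Kelejian and Prucha (1999), and Kelejian and Prucha (2010) obtain root-$n$ asymptotics for closely related estimators. We prove the rate that we need directly.

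With an estimated filter, CBCM reduce sign recovery to two events in which both the inverse Gram matrix and the score depend on $\hat\rho$. Our comparison rests on the main text of their paper, as we have not seen its supplement. The closest other result is Theorem 5 of Perrot-Dockès et al. (2017), for a Gaussian multivariate model with estimated covariance. It starts from the same two events, and assumes a row-sum rate for the estimated precision matrix and bounds on the full Gram matrix. Nobari and Gibberd (2024) give error bounds for a feasible LASSO with AR(1) errors, and leave the theory of support recovery for further work.

Our Lemma 2 is an elementary instance of multiplicative perturbation theory for least squares; see Chi and Ipsen (2020). The contribution here is its use in the selection problem. Once it is applied, every probability bound on the regression involves only nonrandom linear forms in the errors.

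## 3 The generalized moments LASSO (GMLASSO) estimator

The model is
$$
Y=X\beta+u,\qquad u=\rho Mu+\varepsilon, \tag{3.1}
$$
where $X$ ($n\times p$) and $M$ ($n\times n$) are nonstochastic. Everything except $\rho$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_{\min}$ for the smallest singular value.

Given a predictor $\tilde u$ of $u$, put $\tilde\varepsilon_t=(I-tM)\tilde u$. Define a $3\times3$ matrix $G$ and a vector $g$ by the following identity in $(t,\tau)$:
$$
g-G\begin{pmatrix}t\\t^2\\\tau\end{pmatrix}
=\frac1n\begin{pmatrix}\tilde\varepsilon_t'\tilde\varepsilon_t-n\tau\\ \tilde\varepsilon_t'M'M\tilde\varepsilon_t-\tau\operatorname{tr}(M'M)\\ \tilde\varepsilon_t'M\tilde\varepsilon_t\end{pmatrix}. \tag{3.2}
$$
The estimator $(\hat\rho,\hat\sigma^2)$ minimizes the norm of (3.2) over a set containing $(\rho,\sigma^2)$. Let $\Gamma$ and $\gamma$ be the expectations of $G$ and $g$ when $\tilde u$ is replaced by $u$. The assumptions, and their numbers, are those of CBCM.

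**Assumption 1.** The $\varepsilon_i$ are IID with mean zero, variance $\sigma^2>0$ and $E\varepsilon_i^4\le\mu$, for a constant $\mu$.

**Assumption 2.** $M$ has zero diagonal, $|\rho|<1$, and $I-tM$ is nonsingular for $|t|<1$.

**Assumption 3.** The absolute row and column sums of $M$ and $(I-\rho M)^{-1}$ are uniformly bounded.

**Assumption 4.** $|\tilde u_i-u_i|\le\|d_{in}\|\,\|\Delta_n\|$, where $n^{-1}\sum_i\|d_{in}\|^{2+\delta}=O_p(1)$ for some $\delta>0$, and $\sqrt n\,\|\Delta_n\|=O_p(1)$.

**Assumption 5.** $\sigma_{\min}(\Gamma)$ is bounded away from zero.

**Lemma 1.** *Under Assumptions 1–5, $\hat\rho-\rho=O_p(n^{-1/2})$.*

The true and the estimated filters give
$$
(y,Z)=(I-\rho M)(Y,X),\qquad (\hat y,\hat Z)=(I-\hat\rho M)(Y,X),
$$
so that $y=Z\beta+\varepsilon$. For a nonrandom penalty $\lambda$, the GMLASSO estimator minimizes
$$
L(\phi)=\|\hat y-\hat Z\phi\|^2+\lambda\|\phi\|_1 .
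$$

## 4 Asymptotics for large p and q

**Notation.** The first $q\ge1$ entries of $\beta$ are nonzero and the others are zero. The labels $(1)$ and $(2)$ denote the first $q$ and the last $p-q$ entries or columns. Put $s=\operatorname{sign}\beta(1)$, $C=Z'Z/n$ and $\hat C=\hat Z'\hat Z/n$, with blocks $C_{11}$, $C_{21}$ and so on. The columns of $Z$ and $\hat Z$ are $z_j$ and $\hat z_j$.

Assumption 6 of CBCM concerns fixed $p$ and is not needed.

**Assumption 7.** There are constants $0\le c_1<c_2\le1$ and $K_1,K_2,K_3>0$ such that
$$
\max_j C_{jj}\le K_1,\qquad \sigma_{\min}(C_{11})\ge K_2,\qquad q=O(n^{2c_1}),\qquad \min_{j\le q}|\beta_j|\ge K_3n^{(c_2-1)/2}.
$$

The first inequality is the column normalization that CBCM describe in words. Their display omits a final factor $X$.

### 4.1 The effect of the estimated filter

Let $b,r$ be the least squares coefficient and residual of $y$ on $Z(1)$. Let $\hat b,\hat r$ be those of $\hat y$ on $\hat Z(1)$. The following deterministic identity compares the two regressions.

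**Lemma 2.** *Suppose $Z(1)$ has full column rank and $(\hat y,\hat Z)=T(y,Z)$, where $T$ is invertible and $y$ is arbitrary. Put $e=\{T-(T')^{-1}\}r$. Then*
$$
\hat b-b=\hat Z(1)^+e,\qquad \hat Z'\hat r-Z'r=\hat Z'(I-\hat P)e,
$$
*where $A^+=(A'A)^{-1}A'$ and $\hat P=\hat Z(1)\hat Z(1)^+$.*

In our model $\|T-I\|=O_p(n^{-1/2})$ and $\|r\|=O_p(n^{1/2})$, so $\|e\|=O_p(1)$. The bounds for known $\rho$ therefore carry over.

**Proposition 1.** *Under Assumptions 1–5 and 7, with probability tending to one, $\sigma_{\min}(\hat C_{11})\ge K_2/4$. Moreover,*
$$
\|\hat b-\beta(1)\|_\infty=O_p(q^{1/4}n^{-1/2}),\qquad \|\hat Z'\hat r\|_\infty=O_p(p^{1/4}n^{1/2}).
$$

### 4.2 Sign consistency

As in CBCM, the irrepresentable condition is imposed on the filtered design. For some $\eta>0$, with probability tending to one,
$$
\|\hat C_{21}\hat C_{11}^{-1}s\|_\infty\le1-\eta. \tag{4.1}
$$
Their Theorem 4 claims sign consistency under Assumptions 1–5, 7 and (4.1) whenever
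$$
p=o(n^{2(c_2-c_1)}),\qquad \lambda/\sqrt n=O(n^{(c_2-c_1)/2}). \tag{4.2}
$$
Their probability bound contains an unspecified $o(1)$ term, so it asserts convergence to one and no rate.

To state the corrected result, define the shrinkage and its largest size relative to the signal:
$$
d=\frac{\lambda}{2n}\hat C_{11}^{-1}s,\qquad \kappa=\max_{j\le q}\frac{d_j}{\beta_j}.
$$
Let $\mathcal E$ be the event that $L$ has a unique minimizer and that this minimizer has the same signs as $\beta$, zeros included.

**Theorem 1.** *Suppose that Assumptions 1–5, 7 and (4.1) hold, and that*
$$
\frac{\lambda}{n^{1/2}p^{1/4}}\to\infty. \tag{4.3}
$$
*Then, for every $a>0$,*
$$
P(\kappa\le1-a)-o(1)\ \le\ P(\mathcal E)\ \le\ P(\kappa\le1+a)+o(1).
$$
*The upper bound also holds for the event that some minimizer has the signs of $\beta$, and it needs neither (4.1) nor (4.3).*

When $\lambda/\sqrt n$ has exactly the order $n^{(c_2-c_1)/2}$, condition (4.3) is the same as the condition on $p$ in (4.2). For such penalties Theorem 1 adds no hypothesis to those of CBCM. It proves their conclusion when $\kappa$ stays below one by a margin, and disproves it when $\kappa$ stays above one by a margin.

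**Corollary 1.** *Under the hypotheses of Theorem 1, $P(\mathcal E)\to1$ in each of the following cases:*

*(a) $\lambda\sqrt q\le\frac14K_2K_3\,n^{(1+c_2)/2}$ for all large $n$;*

*(b) $q=O(n^{c_1})$ and $\lambda/\sqrt n=o(n^{(c_2-c_1)/2})$;*

*(c) (4.2) holds and $\|\hat C_{11}^{-1}s\|_\infty=o_p(n^{c_1/2})$.*

Case (b), with (4.3), is the range of Theorem 3 of Zhao and Yu (2006) for four moments. Thus estimating $\rho$ costs nothing relative to that IID result. Case (c) keeps every exponent of CBCM. It applies, for example, if $c_1>0$ and $\hat C_{11}^{-1}$ has bounded absolute row sums.

For fixed $p$, $q$ and $\beta$, take $c_1=0$ and $c_2=1$ in (b). This gives sign consistency whenever $\lambda/\sqrt n\to\infty$ and $\lambda/n\to0$. It is the conclusion of Theorem 2 of CBCM, apart from the exponential rate stated there, which we do not claim.

## 5 Why the conditions must be corrected

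The first example exploits the gap between $q=O(n^{2c_1})$ in Assumption 7 and $q=O(n^{c_1})$ in Zhao and Yu (2006). It rules out every reading of the penalty condition in (4.2).

**Proposition 2.** *There are models with Gaussian errors that satisfy Assumptions 1–5, 7, (4.1) and $p=o(n^{2(c_2-c_1)})$, and for which*
$$
P(\text{for some }\lambda\ge0,\text{ a minimizer of }L\text{ has the signs of }\beta)\to0 .
$$

The second shows that the exponent $1/4$ in (4.3) cannot be lowered under Assumption 1.

**Proposition 3.** *For each $\alpha>4$ there are models with $p\to\infty$ that satisfy Assumptions 1–5, 7 and (4.1) and have the following property. If $\lambda/\sqrt n=o(p^{1/\alpha})$, then (4.2) holds and $\kappa\to0$, but $P(\mathcal E)\to0$.*

## 6 Conclusion

Under the assumptions of CBCM and the penalty bound (4.3), sign recovery by the GMLASSO is governed by the relative shrinkage $\kappa$. The estimated filter enters the proof only through the length of one vector.

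We have not settled the boundary case $\kappa\to1$, and we have not revisited the estimation results of CBCM (their Theorems 1 and 3). Like them, we take a predictor satisfying Assumption 4 as given. Constructing one when $q$ grows is a separate problem.

## Appendix: Proofs

### A.1 The main result

**Proof of Lemma 1.** Since $\|A\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum of $A$, Assumption 3 bounds $\|M\|$ and $\|(I-\rho M)^{-1}\|$. Hence $\|u\|=O_p(\sqrt n)$. Assumption 4 gives
$$
\|\tilde u-u\|^2\le n\|\Delta_n\|^2\cdot n^{-1}\textstyle\sum_i(1+\|d_{in}\|^{2+\delta})=O_p(1).
$$

Every entry of $G-\Gamma$ and $g-\gamma$ has the form $n^{-1}(\tilde u'Q\tilde u-Eu'Qu)$, with $Q$ nonrandom and $\|Q\|=O(1)$. First,
$$
|\tilde u'Q\tilde u-u'Qu|\le\|Q\|\,\|\tilde u-u\|\,(\|\tilde u\|+\|u\|)=O_p(\sqrt n).
$$
Second, $u'Qu=\varepsilon'R\varepsilon$ with $R$ symmetric and $\|R\|=O(1)$, and
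$$
\operatorname{Var}(\varepsilon'R\varepsilon)=(E\varepsilon_1^4-\sigma^4)\sum_iR_{ii}^2+2\sigma^4\sum_{i\ne j}R_{ij}^2\le2\mu n\|R\|^2 .
$$
So $G-\Gamma$ and $g-\gamma$ are $O_p(n^{-1/2})$.

Put $\theta=(\rho,\rho^2,\sigma^2)'$ and $\hat\theta=(\hat\rho,\hat\rho^2,\hat\sigma^2)'$. Taking expectations in (3.2) at $\tilde u=u$ and $(t,\tau)=(\rho,\sigma^2)$, and using $\operatorname{tr}M=0$, gives $\Gamma\theta=\gamma$. Since $\|G\hat\theta-g\|\le\|G\theta-g\|$,
$$
\{\sigma_{\min}(\Gamma)-\|G-\Gamma\|\}\,\|\hat\theta-\theta\|\le\|G(\hat\theta-\theta)\|\le2\|G\theta-g\|=O_p(n^{-1/2}).
$$
Assumption 5 completes the proof. ∎

**Proof of Lemma 2.** Let $r^*=(T')^{-1}r$. Then $\hat Z'r^*=Z'r$, and in particular $r^*$ is orthogonal to $\hat Z(1)$. Multiplying $y=Z(1)b+r$ by $T$ gives
$$
\hat y=\hat Z(1)b+r^*+e .
$$
Regressing on $\hat Z(1)$ yields $\hat b=b+\hat Z(1)^+e$ and $\hat r=r^*+(I-\hat P)e$. Multiply the last equation by $\hat Z'$. ∎

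**Proof of Proposition 1.** We have $(\hat y,\hat Z)=T(y,Z)$ with
$$
T=I-(\hat\rho-\rho)M(I-\rho M)^{-1},
$$
so $\|T-I\|=O_p(n^{-1/2})$ by Lemma 1. Work on the event $\|T-I\|\le\frac12$, whose probability tends to one. There $\|T^{-1}\|\le2$, and
$$
\sigma_{\min}(\hat Z(1))\ge\tfrac12\sqrt{K_2n},\qquad \|\hat z_j\|\le\tfrac32\sqrt{K_1n},\qquad \|T-(T')^{-1}\|\le3\|T-I\|.
$$
The first bound gives the claim about $\hat C_{11}$. Let $P_1$ be the orthogonal projection onto the columns of $Z(1)$. Then $r=(I-P_1)\varepsilon$, so $\|e\|\le3\|T-I\|\,\|\varepsilon\|=O_p(1)$. By Lemma 2,
$$
\|\hat b-b\|=O_p(n^{-1/2}),\qquad \|\hat Z'\hat r-Z'r\|_\infty=O_p(n^{1/2}).
$$

It remains to bound $b-\beta(1)=Z(1)^+\varepsilon$ and $Z'r=Z'(I-P_1)\varepsilon$. Their entries are nonrandom linear forms in $\varepsilon$, with coefficient vectors of length at most $(K_2n)^{-1/2}$ and $(K_1n)^{1/2}$ respectively. For nonrandom $v$,
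$$
E(v'\varepsilon)^4\le\mu\sum_iv_i^4+3\sigma^4\sum_{i\ne j}v_i^2v_j^2\le3\mu\|v\|^4 .
$$
Summing over the forms and applying Markov's inequality, the largest of $m$ such forms is $O_p(m^{1/4}\max\|v\|)$. Take $m=q$ and $m=p$. ∎

**Proof of Theorem 1.** Work on the event that $\hat C_{11}$ is invertible. Define the candidate $\phi^\circ$ by $\phi^\circ(1)=\hat b-d$ and $\phi^\circ(2)=0$. By Proposition 1 and Assumption 7,
$$
\max_{j\le q}|\hat b_j/\beta_j-1|=O_p(n^{(c_1-c_2)/2})=o_p(1).
$$
Hence
$$
\min_{j\le q}\phi^\circ_j/\beta_j=1-\kappa+o_p(1). \tag{A.1}
$$

*Lower bound.* Put
$$
w=\frac2\lambda\hat Z'(\hat y-\hat Z\phi^\circ)=\frac2\lambda\hat Z'\{\hat r+\hat Z(1)d\}.
$$
Then $w(1)=s$ and
$$
w(2)=\hat C_{21}\hat C_{11}^{-1}s+\frac2\lambda\hat Z(2)'\hat r .
$$
By (4.1), (4.3) and Proposition 1, $\|w(2)\|_\infty<1$ with probability tending to one. By (A.1), $\phi^\circ$ has the signs of $\beta$ on $\{\kappa\le1-a\}$, outside an event of vanishing probability.

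When both statements hold, $w'\phi^\circ=\|\phi^\circ\|_1$. Expanding the square gives, for every $\phi$,
$$
L(\phi)-L(\phi^\circ)=\|\hat Z(\phi-\phi^\circ)\|^2+\lambda\sum_j(|\phi_j|-w_j\phi_j).
$$
Every term on the right is nonnegative. If all vanish, then $\phi(2)=0$ because $\|w(2)\|_\infty<1$, and then $\phi=\phi^\circ$ because $\hat Z(1)$ has full column rank. So $\mathcal E$ occurs.

*Upper bound.* If a minimizer $\phi$ has the signs of $\beta$, differentiating $L$ in its first $q$ arguments gives $2\hat Z(1)'\{\hat y-\hat Z(1)\phi(1)\}=\lambda s$. Thus $\phi=\phi^\circ$, and the left side of (A.1) is positive. This forces $\kappa<1+o_p(1)$. ∎

**Proof of Corollary 1.** Assumption 7 gives
$$
\kappa\le\frac{\lambda\,\|\hat C_{11}^{-1}s\|_\infty}{2K_3\,n^{(1+c_2)/2}}.
$$
In case (c) the right side is $o_p(1)$. In case (a), Proposition 1 gives $\|\hat C_{11}^{-1}s\|_\infty\le4\sqrt q/K_2$, and so $\kappa\le\frac12$, with probability tending to one. Case (b) implies (a). Apply Theorem 1 with $a=\frac12$. ∎

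### A.2 The counterexamples

Both examples use the following setting. Let $n$ run through large multiples of four, and take $\rho=0$. Let $M$ be block diagonal, each block being one half of the adjacency matrix of a 4-cycle. A block has eigenvalues $1,-1,0,0$, so Assumptions 2 and 3 hold and
$$
\Gamma=\begin{pmatrix}0&-\sigma^2/2&1\\0&-\sigma^2/2&1/2\\\sigma^2&0&0\end{pmatrix},\qquad\det\Gamma=\sigma^4/4 .
$$
This gives Assumption 5. Take any predictor allowed by Assumption 4, for instance $\tilde u=u$.

Let $v_j$ equal $(1,0,-1,0)'/\sqrt2$ on block $j$ and zero elsewhere. These vectors are orthonormal and $Mv_j=0$. The columns $x_j$ of $X$ will lie in their span, so $\hat Z=X$ and $\hat Z'\hat y=X'Y$, whatever $\hat\rho$ is.

For $j>q$ we take $x_j=\sqrt n\,v_j$, orthogonal to all other columns. Then $\hat C_{21}=0$, and (4.1) holds. For such $j$, the part of $L$ that depends on $\phi_j$ is $n\phi_j^2-2\sqrt n\,\phi_jv_j'\varepsilon+\lambda|\phi_j|$. Correct signs therefore require
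$$
\max_{j>q}|v_j'\varepsilon|\le\frac{\lambda}{2\sqrt n}. \tag{A.2}
$$

**Proof of Proposition 2.** Take standard normal errors, $k=\lfloor(n/\log n)^{1/2}\rfloor$, $q=k+1$ and $p=2k+1$. Set $\beta_j=n^{-1/4}$ for $j\le q$, and
$$
x_1=\sqrt n\Big(v_1-k^{-1/2}\sum_{j=2}^{q}v_j\Big),\qquad x_j=\sqrt n\,v_j\quad(j\ge2).
$$
With the unit vector $h=k^{-1/2}(1,\dots,1)'\in\mathbb R^k$,
$$
C_{11}=\begin{pmatrix}2&-h'\\-h&I\end{pmatrix},\qquad C_{11}^{-1}=\begin{pmatrix}1&h'\\h&I+hh'\end{pmatrix}.
$$
The eigenvalues of $C_{11}$ are $1$ and $(3\pm\sqrt5)/2$. So Assumption 7 holds with $c_1=\frac14$ and $c_2=\frac12$, and $p=o(n^{1/2})=o(n^{2(c_2-c_1)})$.

As in the proof of Theorem 1, a minimizer with correct signs must equal $\phi^\circ$. Its first entry is
$$
\phi_1^\circ=n^{-1/4}+n^{-1/2}v_1'\varepsilon-\frac{\lambda}{2n}(1+\sqrt k),
$$
and this must be positive. Together with (A.2), this gives
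$$
\max_{j>q}|v_j'\varepsilon|<\frac{n^{1/4}+v_1'\varepsilon}{1+\sqrt k},
$$
an event that does not involve $\lambda$. The right side is $O_p((\log n)^{1/4})$. The left side is the largest absolute value of $k$ independent standard normal variables, so it equals $(1+o_p(1))\sqrt{2\log k}$, and $2\log k\sim\log n$. The probability of the event tends to zero. ∎

**Proof of Proposition 3.** Take symmetric errors with $P(|\varepsilon_i|>t)=t^{-\alpha}$ for $t\ge1$. Set $q=1$, $\beta_1=1$, $p=\lfloor\sqrt n\rfloor$ and $x_j=\sqrt n\,v_j$ for all $j$. Assumption 1 holds because $\alpha>4$, and Assumption 7 holds with $c_1=0$ and $c_2=\frac12$. If $\lambda/\sqrt n=o(p^{1/\alpha})$, then (4.2) holds and $\kappa=\lambda/(2n)\to0$.

The variables $v_j'\varepsilon$ are independent, and symmetry gives $P(|v_j'\varepsilon|>t/\sqrt2)\ge t^{-\alpha}/2$ for $t\ge1$. Take $t=\max\{1,\lambda/\sqrt{2n}\}$, so that $t^\alpha=o(p)$. Then (A.2) has probability at most $(1-t^{-\alpha}/2)^{p-1}$, which tends to zero. ∎

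## References

Cai, L., Bhattacharjee, A., Calantone, R. and Maiti, T. (2019). Variable selection with spatially autoregressive errors: a generalized moments LASSO estimator. *Sankhyā B* 81. Statements and numbering here follow the manuscript version.

Chi, J. T. and Ipsen, I. C. F. (2020). Multiplicative perturbation bounds for multivariate multiple linear regression in Schatten $p$-norms. arXiv:2007.06099.

Fuchs, J.-J. (2004). On sparse representations in arbitrary redundant bases. *IEEE Transactions on Information Theory* 50, 1341–1344.

Kelejian, H. H. and Prucha, I. R. (1999). A generalized moments estimator for the autoregressive parameter in a spatial model. *International Economic Review* 40, 509–533.

Kelejian, H. H. and Prucha, I. R. (2010). Specification and estimation of spatial autoregressive models with autoregressive and heteroskedastic disturbances. *Journal of Econometrics* 157, 53–67.

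Nobari, K. S. and Gibberd, A. (2024). $\ell_1$-regularized generalized least squares. arXiv:2405.10719.

Perrot-Dockès, M., Lévy-Leduc, C., Sansonnet, L. and Chiquet, J. (2017). Variable selection in multivariate linear models with high-dimensional covariance matrix estimation. arXiv:1707.04145.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research* 7, 2541–2563.
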